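# Aggregating Preferences with Unreported Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A voter who is unsure of her own preferences is usually still asked for a single ranking. Procaccia and Shah (2016) showed that applying the Kemeny rule to such reports can triple the expected sum of Kendall tau distances to the true preferences. We ask how much of this loss is unavoidable. For randomized rules the optimal factor is exactly 2, attained by doubling the majority margins and choosing a nearest lottery. Deterministic rules cannot beat 3 in general, but they can when votes follow Mallows models with unknown, unequal noise parameters. For any fixed finite set of noise levels that includes certainty and complete ignorance, the optimal deterministic factor tends to 2 as the number of alternatives grows, while that of the Kemeny rule remains 3. With unrestricted noise levels it is at most $7/3+o(1)$. All these guarantees can be approached in polynomial time.

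## 1 Introduction

A ranked ballot does not show how firmly it is held. When a committee ranks proposals, a member who has studied them and a member who is guessing submit the same kind of ballot, although only the first has much to lose if the committee disagrees with it.

Procaccia and Shah (2016) model an uncertain voter as a distribution over rankings, and evaluate a social ranking by its expected total Kendall tau distance from the voters' true preferences. They also consider voters who report only the central ranking of their distribution. The Kemeny ranking of these reports is a 3-approximation, and this is tight: a bare majority of guessing voters can overrule a minority that is certain of the opposite ranking.

Their theorem concerns one rule. In the same example, a ranking halfway between the two camps loses only about a factor of 2, whichever camp is informed. It is less clear that a suitable compromise exists for every profile, since it must be transitive and must protect all groups that might be informed at once. Our aim is to *determine the best guarantee available to a rule that never learns how uncertain the voters are.*

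**Our approach.** The rule sees the central rankings and commits to an outcome. An adversary then chooses the distributions around them. Following Procaccia and Rosenschein (2006), we call the worst-case approximation ratio the *distortion*. We study both noise models of Procaccia and Shah: general monotonic distributions and the Mallows model.

**Our results.** For monotonic distributions, the optimal distortion is exactly 2 for randomized rules and exactly 3 for deterministic rules, for every number $m\ge2$ of alternatives (Theorem 1).

Our main result is that under the Mallows model a single ranking can do asymptotically as well as a lottery. A deterministic rule has distortion $2+o(1)$ whenever each noise parameter either equals 1 or is at most $1-\omega(1/m)$ (Theorem 2). This is optimal, and it covers the instances on which the Kemeny rule loses a factor of 3. The rule finds a truncated Kemeny ranking, counts the voters who oppose it, and weakens it accordingly. For arbitrary noise parameters we prove a bound of $7/3+6/\sqrt m$ (Theorem 3); there we do not determine the optimal constant. Theorem 4 gives polynomial-time versions.

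**Additional related work.** Our problem is an instance of metric distortion (Anshelevich et al. 2018) in which the candidates are the $m!$ rankings and each voter names a nearest candidate. The optimal rule for such ballots in an unknown metric (Kempe 2020) yields $3-2/m!$, which to our knowledge was the best bound available for our problem. Rules that beat 3 by a constant (e.g., Ye 2026; Cai et al. 2026) use each voter's ordering of the candidates, which a central ranking does not determine. Even with that information, 2 is unattainable in general (Charikar and Ramakrishnan 2022). The closest positive result is due to Feldman, Fiat, and Golomb (2016), who obtain 2 with a randomized rule for known candidates on a line. Our lower bounds adapt the standard two-candidate examples of this literature.

Proportional rank aggregation (Lederer, Peters, and Wąs 2024; Lederer 2025) also tempers the majoritarianism of the Kemeny rule, but its guarantees are stated in terms of group sizes rather than an unknown optimum. Kizilkaya, Aggarwal, and Micha (2026) study the distortion of output rankings under position-weighted metric costs. Halpern et al. (2021) take a worst-case view of unknown voter accuracies when there is a binary ground truth.

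## 2 Model

There are $n$ voters and $m\ge2$ alternatives. Let $P$ be the set of $M=\binom m2$ pairs of alternatives. We write $\mathbb E_i$ for the average over voters, $\operatorname{avg}$ for the average over $P$, and $z_+=\max(z,0)$.

Orient each pair arbitrarily, and identify a ranking with its vector of comparisons in $\{-1,1\}^P$. Let $\langle x,y\rangle=\operatorname{avg}(x_ey_e)$, with associated norm $\|\cdot\|$. The normalized *Kendall tau distance* is $d(\sigma,\tau)=(1-\langle\sigma,\tau\rangle)/2$. The convex hull $Q$ of the rankings consists of the mean vectors of lotteries.

Voter $i$ has a distribution $D_i$ over rankings and reports a *central ranking* $c_i$. Her vote is *monotonic* if $d(\sigma,c_i)<d(\tau,c_i)$ implies $D_i(\sigma)\ge D_i(\tau)$. This is the definition of Procaccia and Shah, adapted from Caragiannis, Procaccia, and Shah (2013).

Let $g_i$ be the mean of $D_i$, and let $g=\mathbb E_i g_i$. The *confidence* of voter $i$ in pair $e$ is $w_{i,e}=g_{i,e}c_{i,e}$. Thus her report on $e$ is correct with probability $(1+w_{i,e})/2$. The expected average distance of a ranking or lottery with mean $x$ from the true preferences is
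$$h(x)=\tfrac12\left(1-\langle g,x\rangle\right).$$
Let $\mathrm{OPT}$ be the minimum of $h$ over rankings. A *rule* maps $(c_1,\dots,c_n)$ to a lottery, or to a ranking if it is deterministic. It has *distortion* at most $\rho$ on a class of votes if its output always satisfies $h(x)\le\rho\cdot\mathrm{OPT}$. We repeatedly use the identity
$$2\big(h(x)-\rho\, h(o)\big)=\langle g,\rho o-x\rangle-(\rho-1).\tag{1}$$

Finally, let $u=\mathbb E_i c_i$ be the vector of majority margins. A *Kemeny ranking* $\kappa$ maximizes $\langle u,\kappa\rangle$. Its score $K=\mathbb E_i d(\kappa,c_i)$ is at most $1/2$, by comparison with its reverse.

## 3 Randomized Rules

We first bound the effect of the unknown distributions by an expression that depends only on the reports.

**Lemma 1.** *Monotonic votes have all confidences in $[0,1]$. Whenever all confidences are in $[0,1]$, every ranking $o$ and every $x\in Q$ satisfy*
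$$\langle g,2o-x\rangle\le1+\langle u,o\rangle-\tfrac12\langle x,u+o\rangle .$$
*In particular, $h(o)\ge\frac12\mathbb E_i d(o,c_i)\ge K/2$.*

*Proof.* Suppose $c_i$ ranks $a$ above $b$. Exchanging $a$ and $b$ in a ranking that has $b$ above $a$ strictly decreases its distance from $c_i$, and so does not decrease its probability. Hence $w_{i,e}\ge0$.

Fix a voter and a pair, and drop the indices. Since $c,o\in\{-1,1\}$ and $2-xo>0$,
$$wc\,(2o-x)=w\,co\,(2-xo)\le\frac{1+co}{2}(2-xo)=1+co-\frac{x(c+o)}2 .$$
Averaging gives the inequality. The last claim is the case $x=0$. ■

The *projection rule* returns a lottery whose mean is the point of $Q$ nearest to $2u$. For example, a 60% majority between two alternatives prevails with probability 70%.

**Theorem 1.** *For every $m\ge2$:*

1. *The projection rule has distortion at most 2 on monotonic votes.*
2. *Every rule has distortion at least 2, even if each vote is a point distribution or the uniform distribution.*
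3. *Every deterministic rule has distortion at least 3 on monotonic votes.*

*Proof.* Suppose $x\in Q$ satisfies
$$\langle2u-x,\,v-x\rangle\le\delta\quad\text{for all }v\in Q.\tag{2}$$
The projection of $2u$ does so with $\delta=0$. Adding the cases $v=o$ and $v=u$, for an optimal ranking $o$, gives
$$2\langle u,o\rangle-\langle x,u+o\rangle+2\|u-x\|^2\le2\delta .$$
By Lemma 1, $\langle g,2o-x\rangle\le1+\delta$. Equation (1) now yields
$$h(x)\le2\,\mathrm{OPT}+\delta/2,\tag{3}$$
which proves part 1.

For part 2, let two voters report $c$ and its reverse. By symmetry, assume the output has $\langle x,c\rangle\le0$. Make the first voter certain and the second uniform. Then $h(c)=1/4$ and $h(x)\ge1/2$.

For part 3, let two voters report rankings $c,c'$ that differ on one pair. Assume the output agrees with $c$ on that pair. Make the first vote uniform on $\{c,c'\}$, which is monotonic, and make the second voter certain. Then $h(c')=1/(4M)$, while the output costs at least $3/(4M)$. ■

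Part 3 matches the upper bound of Procaccia and Shah, so the Kemeny rule is an optimal deterministic rule in this generality.

## 4 Deterministic Rules: The Mallows Model

The last example relies on a voter who is ignorant about one pair and certain about all others. The Mallows model (Mallows 1957) excludes this when there are many alternatives. Here $D_i(\sigma)\propto\varphi_i^{M\cdot d(\sigma,c_i)}$, where $\varphi_i\in[0,1]$ is unknown to the rule. The values 0 and 1 give the point and uniform distributions. Consequently, the lower bounds of 2 for all rules and of 3 for the Kemeny rule still apply.

### 4.1 Concave Votes and Folding

The *gap* of a pair, for voter $i$, is the difference between the positions of its alternatives in $c_i$. Call her vote *concave* if her confidence in each pair of gap $k$ is $w(k)$, where $w$ is nondecreasing and concave on $\{0,\dots,m-1\}$ and $w(0)=0$.

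**Lemma 2.** *Mallows votes are concave. If $\varphi<1$, then $\operatorname{avg}(1-w)\le4/(m(1-\varphi))$.*

*Proof.* The cases $\varphi\in\{0,1\}$ are immediate, so let $\varphi=e^{-2\mu}$ with $\mu>0$. A pair of gap $k$ is ordered as in the central ranking with probability $\frac{k+1}{1-\varphi^{k+1}}-\frac{k}{1-\varphi^k}$ (Mallows 1957). Hence, for $k\ge1$,
$$w(k)=(k+1)\coth(\mu(k+1))-k\coth(\mu k)=\int_k^{k+1}H(\mu z)\,dz,$$
where $H$ is the derivative of $z\coth z$. We have $H(0)=0$ and
$$H'(z)=\frac{2(z\coth z-1)}{\sinh^2z}\ge0,\qquad H''(z)=\frac{3\sinh2z-2z(2+\cosh2z)}{\sinh^4z}\le0,$$
because the last numerator has no positive Taylor coefficient. The integrals for $k\ge0$ therefore form a nonnegative, nondecreasing, concave sequence. Lowering its initial term to 0 preserves these properties.

Telescoping gives $\sum_{k=1}^{m-1}(1-w(k))\le\coth\mu-1=2\varphi/(1-\varphi)$. Each gap accounts for at most a $2/m$ fraction of the pairs, which gives the second claim. ■

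For $t\in[0,1]$, the vector $t\tau$ is the mean of the lottery that returns $\tau$ with probability $t$ and a uniformly random ranking otherwise. Against concave votes, a single ranking can imitate this lottery.

**Lemma 3.** *Given the reports, a ranking $\tau$, and a rational $t\in[0,1]$, one can find in deterministic polynomial time a ranking $\sigma$ such that $|\langle g,\sigma-t\tau\rangle|\le2/\sqrt m$ for all concave votes with those reports.*

*Proof.* Give each alternative $a$ a sign $\xi_a$. Let $\sigma$ list the positive alternatives in the order of $\tau$, followed by the negative alternatives in the opposite order. (Such rankings form what is known as a caterpillar group-separable domain.) If $a$ precedes $b$ in $\tau$, then $\sigma$ agrees with $\tau$ on $\{a,b\}$ exactly when $\xi_a=1$.

Let $\Delta_{ik}$ be the sum of $c_{i,e}(\sigma_e-t\tau_e)$ over the $m-k$ pairs of gap $k$ in $c_i$. Each alternative belongs to at most two of these pairs, so
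$$\Delta_{ik}=\sum_a n_{ika}(\xi_a-t),\qquad\text{where }|n_{ika}|\le2\ \text{ and }\ \sum_a|n_{ika}|\le m-k .$$
For independent signs with mean $t$, the expectation of $\mathbb E_i\sum_k\Delta_{ik}^2$ is thus at most $\sum_k2(m-k)=2M$. The method of conditional expectations finds signs that meet this bound. By the Cauchy–Schwarz inequality,
$$|\langle g,\sigma-t\tau\rangle|\le\frac1M\,\mathbb E_i\sum_k|\Delta_{ik}|\le\frac{\sqrt{2M(m-1)}}{M}=\frac2{\sqrt m}.\qquad■$$

We call $\sigma$ a *$t$-fold* of $\tau$.

### 4.2 An Asymptotically Optimal Rule

It remains to decide which ranking to fold, and how far. We use a ranking $\tau$ that maximizes
$$G(\tau)=\mathbb E_i\langle c_i,\tau\rangle_+ .$$
Equivalently, $\tau$ minimizes the Kemeny objective with each distance truncated at $1/2$. Let $\nu$ be the fraction of voters who *oppose* $\tau$, meaning that $\langle c_i,\tau\rangle<0$. Set
$$t=\begin{cases}0&\text{if }G(\tau)\le1/2,\\ \min(1,\,2-4\nu)&\text{otherwise.}\end{cases}\tag{4}$$
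In the second case $\nu<1/2$, since $G(\tau)\le1-\nu$.

By Equation (1), the next lemma says that $t\tau$ is a 2-approximation whichever group of voters is certain, if the rest are uniform.

**Lemma 4.** *For this choice of $\tau$ and $t$, every ranking $o$ satisfies $\mathbb E_i\langle c_i,2o-t\tau\rangle_+\le1$.*

*Proof.* If $G(\tau)\le1/2$, the left side is $2G(o)\le1$. So assume $G(\tau)>1/2$. Let $\theta=\langle\tau,o\rangle$. For a given voter, let $\alpha=\langle c_i,\tau\rangle$ and $\beta=\langle c_i,o\rangle$. The triangle inequality gives $\beta\le1-|\alpha-\theta|$.

*Case 1: $\theta\ge0$.* We claim that
$$(2\beta-t\alpha)_+-1\le\beta_+-\alpha_++\theta\big((1-t)\,\mathbb I[\alpha\ge0]-\mathbb I[\alpha<0]\big),\tag{5}$$
where $\mathbb I$ is the indicator function. The right side is at least $-1$, so we may assume $2\beta-t\alpha>0$. Then
$$2\beta-t\alpha-1-\beta_++\alpha_+\le-|\alpha-\theta|+\alpha_+-t\alpha .$$
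This is at most $(1-t)\theta$ if $\alpha\ge0$, and at most $-\theta$ if $\alpha<0$, which proves (5).

The right side of (5) averages to
$$G(o)-G(\tau)+\theta\big(1-2\nu-t(1-\nu)\big).$$
This is nonpositive, because $\tau$ maximizes $G$ and (4) gives $t(1-\nu)\ge1-2\nu$.

*Case 2: $\theta<0$.* If $\alpha\ge0$, then $\beta\le1-|\theta|-\alpha\le(1-|\theta|)(1-\alpha)$, and so
$$(2\beta-t\alpha)_+\le2(1-|\theta|)(1-\alpha).$$
If $\alpha<0$, then $2\beta-t\alpha\le2-2|\alpha-\theta|+t|\alpha|\le2+t|\theta|$. In both cases,
$$(2\beta-t\alpha)_+-1\le(1-|\theta|)(1-2\alpha_+)+|\theta|\big((1+t)\,\mathbb I[\alpha<0]-\mathbb I[\alpha\ge0]\big).$$
The right side averages to
$$(1-|\theta|)(1-2G(\tau))+|\theta|\big(t\nu-(1-2\nu)\big).$$
This is nonpositive, because $G(\tau)>1/2$ and $t\nu\le2\nu(1-2\nu)\le1-2\nu$. ■

Folding incurs an additive error, which we cannot afford when the reports are nearly unanimous. We show that the Kemeny rule is already good enough on such profiles.

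The *ramp of length $\ell$*, for $\ell\in\{1,\dots,m-1\}$, is the function $w(k)=\min(1,k/\ell)$. Every concave confidence function is a convex combination of ramps and the zero function. Indeed, let $s_k=w(k)-w(k-1)$ and $s_m=0$. The ramp of length $\ell$ receives weight $\ell(s_\ell-s_{\ell+1})\ge0$, and these weights sum to $w(m-1)\le1$. An inequality that is affine in $w$ therefore needs to be checked only for ramps and for zero.

**Lemma 5.** *For the ramp of length $\ell$ and $0\le y\le3/4$,*
$$\operatorname{avg}(y-w)_+\le y^2\Big(1+\frac{(1-y)\ell}{2m}\Big)\operatorname{avg}(1-w).$$

*Proof.* Let $F(z)=\sum_{k=1}^{m-1}(m-k)(z-k)_+$. The two averages equal $F(y\ell)/(\ell M)$ and $F(\ell)/(\ell M)$, and direct summation gives
$$F(\ell)=\ell(\ell-1)(3m-\ell-1)/6.\tag{6}$$
Let $z=y\ell$. If $z\le1$, then $F(z)=0$. Otherwise, since the summand is convex in $k$,
$$F(z)\le\int_{1/2}^z(m-k)(z-k)\,dk=(z-\tfrac12)^2(3m-z-1)/6 .$$
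Here $(z-\frac12)^2\le y^2\ell(\ell-1)$, because $z(1-y)\ge1/4$. Moreover, $3m-\ell-1\ge2m$ gives $\frac{3m-z-1}{3m-\ell-1}\le1+\frac{(1-y)\ell}{2m}$. ■

**Lemma 6.** *For concave votes, $h(\kappa)\le(2+6K)\,\mathrm{OPT}$.*

*Proof.* Let $o$ be optimal and let $L=d(\kappa,o)$. For every voter and pair, $wc(o-\kappa)\le1-c\kappa$. Hence $h(\kappa)\le\mathrm{OPT}+K$, and we may assume $\mathrm{OPT}<K$. The triangle inequality and Lemma 1 then give $L\le K+2\,\mathrm{OPT}\le3K$.

Let $Z_i$ be the indicator of the pairs on which $c_i$ agrees with $\kappa$ but not with $o$. Note that $\operatorname{avg}Z_i\le L$. Since $\langle u,o-\kappa\rangle\le0$,
$$h(\kappa)-h(o)\le\tfrac12\langle u-g,\kappa-o\rangle\le\mathbb E_i\operatorname{avg}\big((1-w_i)Z_i\big).$$
Let $r_i=\frac12\operatorname{avg}(1-w_i)$. The expected distance of $o$ from voter $i$'s true ranking is at least $r_i+\operatorname{avg}(w_iZ_i)$. We will show that
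$$\operatorname{avg}\big((1-2w_i)Z_i\big)\le(1+2L)\,r_i.\tag{7}$$
Adding $\operatorname{avg}(w_iZ_i)$ to both sides and averaging then gives $h(\kappa)-h(o)\le(1+2L)h(o)$, as required.

Inequality (7) is affine in $w_i$, and its left side is at most $L$. It holds for zero, where $r_i=1/2$, and for the ramp of length 1, where the left side is nonpositive. For a ramp of length $\ell\ge2$, Equation (6) gives $r_i\ge(\ell-1)/(3m)\ge\ell/(8m)$. By Lemma 5 with $y=1/2$, the left side of (7) is at most
$$\Big(1+\frac{\ell}{4m}\Big)r_i\le(1+2r_i)r_i.$$
This suffices if $r_i\le L$, and the bound $L$ suffices otherwise. ■

**Theorem 2.** *Let $\bar\varphi<1$ and*
$$\eta=\Big(\frac1{\sqrt m}+\frac4{m(1-\bar\varphi)}\Big)^{1/2}.$$
*Consider the deterministic rule that returns $\kappa$ if $K\le\eta$, and otherwise returns a $t$-fold of a maximizer $\tau$ of $G$, with $t$ given by (4). On Mallows votes with noise parameters in $[0,\bar\varphi]\cup\{1\}$, its distortion is at most $2+6\eta$. No rule has distortion below 2 on these votes.*

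*Proof.* The lower bound is part 2 of Theorem 1, and Lemma 6 handles $K\le\eta$. Suppose $K>\eta$, so that $\mathrm{OPT}>\eta/2$ by Lemma 1. Let $\sigma$ be the output and $o$ an optimal ranking.

Define $\gamma=4/(m(1-\bar\varphi))$ and $g'=\mathbb E_i\big[\mathbb I[\varphi_i<1]\,c_i\big]$. Lemma 2 gives $\operatorname{avg}|g-g'|\le\gamma$, and Lemma 4 gives $\langle g',2o-t\tau\rangle\le1$. Together with Lemma 3,
$$\langle g,2o-\sigma\rangle\le1+3\gamma+2/\sqrt m\le1+3\eta^2 .$$
By Equation (1), $h(\sigma)\le2\,\mathrm{OPT}+3\eta^2/2\le(2+3\eta)\,\mathrm{OPT}$. ■

Taking $\bar\varphi=1-1/\sqrt m$ gives a single rule with distortion $2+O(m^{-1/4})$ on every fixed finite set of noise levels. The rule need not know the set.

### 4.3 Arbitrary Noise Parameters

Theorem 2 gives no asymptotic improvement for noise parameters with $0<1-\varphi=O(1/m)$. We handle all parameters at once by folding the Kemeny ranking, by an amount that depends only on its score.

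**Theorem 3.** *Consider the rule that returns $\kappa$ if $K\le1/3$, a $\frac23$-fold of $\kappa$ if $1/3<K\le3/8$, and a $\frac13$-fold of $\kappa$ otherwise. Its distortion on concave votes, and hence on all Mallows votes, is at most $7/3+6/\sqrt m$.*

*Proof.* Let $\rho=7/3$. Choose parameters as follows, where $s=\rho-t$ and $\lambda=2\rho y$.

| Range of $K$ | $t$ | $s$ | $y$ | $\lambda$ | $\rho y^2(3-y)$ |
|---|---|---|---|---|---|
| $[0,1/3]$ | $1$ | $4/3$ | $3/7$ | $2$ | $54/49$ |
| $(1/3,3/8]$ | $2/3$ | $5/3$ | $15/28$ | $5/2$ | $5175/3136$ |
| $(3/8,1/2]$ | $1/3$ | $2$ | $4/7$ | $8/3$ | $272/147$ |

Let $o$ be optimal and let $\Lambda_i=\langle g_i,\rho o-t\kappa\rangle$. We show that $\mathbb E_i\Lambda_i\le4/3$, so that $h(t\kappa)\le\rho\cdot\mathrm{OPT}$ by Equation (1). This suffices: folding adds at most $1/\sqrt m$ to the cost, and we fold only when $\mathrm{OPT}\ge K/2>1/6$.

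Let $L=d(\kappa,o)$. Let $p_i\in[0,L]$ be the fraction of pairs with $c_i=o\ne\kappa$, and $q_i\in[0,1-L]$ the fraction with $c_i\ne o=\kappa$. Then $d(\kappa,c_i)=p_i+q_i$ and $d(o,c_i)=L-p_i+q_i$. By the definition of $\kappa$,
$$\mathbb E_ip_i\le L/2,\qquad\mathbb E_ip_i+\mathbb E_iq_i=K.\tag{8}$$

A pair with confidence $w$ contributes the following to the average that defines $\Lambda_i$:

- $sw$, if $c_i=o=\kappa$;
- $(\rho+t)w\le sw+2t$, if $c_i=o\ne\kappa$;
- $-(\rho+t)w\le sw-\lambda+2\rho(y-w)_+$, if $c_i=\kappa\ne o$;
- $-sw\le sw-2sy+2\rho(y-w)_+$, if $c_i\ne o=\kappa$.

In every row of the table, $\rho y^2(3-y)\le s$. For a ramp, Lemma 5 therefore gives $2\rho\operatorname{avg}(y-w)_+\le s\operatorname{avg}(1-w)$. Writing $V=s-\lambda L$, we obtain for every ramp
$$\Lambda_i\le V+(2t+\lambda)p_i-2sy\,q_i.\tag{9}$$
In each case below we relax (9) to a nonnegative bound. That bound also holds for the zero function, and hence for every concave vote.

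*Case 1: $V\le0$.* Here $L>0$ and $V\le Vp_i/L$, so $\Lambda_i\le(s/L+2t)p_i$. By (8), $\mathbb E_i\Lambda_i\le s/2+2tK$. This is at most $4/3$ in each row.

*Case 2: $V>0$ and $t=1$.* Here $\Lambda_i\le V+4p_i$, so $\mathbb E_i\Lambda_i\le V+2L=4/3$.

*Case 3: $V>0$ and $t<1$.* Let $z=1-L$. Since $\lambda\ge s$ and $y\ge1/2$, we have $0<V\le sz\le2syz$. Thus
$$\Lambda_i\le V(1-q_i/z)+(2t+\lambda)p_i .$$
Substituting $\mathbb E_ip_i\le L/2$ and $\mathbb E_iq_i\ge K-L/2$ gives
$$\mathbb E_i\Lambda_i\le\frac s2+tL+\frac{V(1-2K)}{2z}.$$
For $t=2/3$ we have $1-2K\le1/3$, and by the AM–GM inequality the right side is at most
$$\frac{23}{12}-\frac{2z}3-\frac5{36z}\le\frac{23}{12}-\sqrt{\frac{10}{27}}<\frac43 .$$
For $t=1/3$ we have $1-2K\le1/4$, and it is at most
$$\frac53-\frac z3-\frac1{12z}\le\frac43.\qquad■$$

## 5 Efficient Approximations

Our rules optimize over all rankings, but approximate solutions suffice. We use the following theorem of Kenyon-Mathieu and Schudy (2007). Fix $b,\epsilon>0$, and consider tournaments with nonnegative edge weights in which the two weights on each pair sum to a value in $[b,1]$. A ranking whose *feedback* (the total weight of edges that disagree with it) is at most $1+\epsilon$ times the minimum can be found in deterministic polynomial time. In particular, this applies to the Kemeny score.

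**Theorem 4.** *For every fixed $\epsilon\in(0,1)$, there are polynomial-time rules with the following distortion:*

1. *$2+\epsilon$ on monotonic votes, using randomization;*
2. *$2+O(\eta+\epsilon)$ on the votes of Theorem 2, deterministically;*
3. *$7/3+O(m^{-1/2}+\epsilon)$ on concave votes, deterministically.*

*Proof.* For part 1 we apply the method of Frank and Wolfe (1956). If the reports are unanimous, return the common report, which is optimal. Otherwise $K\ge1/(nM)$. Let $\delta=\epsilon(1-\|u\|^2)/4$. The mean distance between two independently drawn reports is $(1-\|u\|^2)/2$ and lies in $[K,2K]$, so $\epsilon K/2\le\delta\le\epsilon K$.

Start with $x=u$. In each round let $\zeta=2u-x$, and form the tournament in which ordering pair $e$ as $v_e$ costs $(\max(1,|\zeta_e|)-\zeta_ev_e)/2$. The two weights on each pair sum to a value in $[1,3]$. The cost of $\kappa$ on $e$ is at most $(1-\zeta_e\kappa_e)_+\le2(1-u_e\kappa_e)$, so the minimum feedback is at most $4KM$. With accuracy $\epsilon/32$, the approximation scheme thus returns a ranking $v$ that maximizes $\langle\zeta,v\rangle$ to within $\epsilon K/4\le\delta/2$.

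If $\langle\zeta,v-x\rangle\le\delta/2$, stop. Then (2) holds, and (3) and Lemma 1 give $h(x)\le(2+\epsilon)\,\mathrm{OPT}$. Otherwise replace $x$ by $x+\frac\delta8(v-x)$, keeping an explicit lottery. This decreases $\|2u-x\|^2$ by at least $\delta^2/16$, so there are $O(\delta^{-2})$ rounds.

For parts 2 and 3, replace $\kappa$ by a ranking with score $\widehat K\le\min((1+\epsilon)K,1/2)$, and use $\widehat K$ in place of $K$ in the rules. Then $\langle u,o-\kappa\rangle\le2\epsilon K$ for every $o$, and $\mathrm{OPT}\ge\widehat K/4$. The bound of Lemma 6 becomes $(2+6\widehat K)\,\mathrm{OPT}+\epsilon K$, and the inequality in (8) gains a term $\epsilon K/2$. In all three cases of Theorem 3, the coefficients of $p_i$ and $q_i$ are bounded by absolute constants, since $s/L\le\lambda$ in Case 1 and $V/z\le s$ in Case 3. The extra cost is therefore $O(\epsilon K)=O(\epsilon)\cdot\mathrm{OPT}$. This proves part 3.

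For part 2, use the threshold $\max(\eta,\epsilon)$ in place of $\eta$. We must also approximate the maximizer $\tau^*$ of $G$, which we do by Maurey's sampling argument. Let $S$ be the set of voters with $\langle c_i,\tau^*\rangle>0$, and let $u_S$ be the mean of their reports. The mean of $k=\lceil\epsilon^{-4}\rceil$ independent reports from $S$ has expected squared distance at most $1/k$ from $u_S$. So some multiset of $k$ reports has mean within $\epsilon^2$ of $u_S$. A $(1+\epsilon^2)$-approximate Kemeny ranking $\tau$ of that multiset satisfies
$$G(\tau)\ge\frac{|S|}n\langle u_S,\tau\rangle\ge G(\tau^*)-3\epsilon^2 .$$
We try all of the at most $n^k$ multisets and keep the ranking with the largest $G$. The proof of Lemma 4 then gives $1+6\epsilon^2$ in place of 1. We fold only when $\mathrm{OPT}\ge\max(\eta,\epsilon)/4$, so the total additive error $O(\eta^2+\epsilon^2)$ is $O(\eta+\epsilon)\cdot\mathrm{OPT}$. ■

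## 6 Discussion

Not eliciting uncertainty costs a factor of 2. The rest of the factor 3 comes from aggregating the reports as though they were certain. It can be avoided by randomizing or, for Mallows voters with fixed noise levels and many alternatives, by returning a suitable compromise ranking.

We leave two questions open. First, with unrestricted Mallows parameters, our bounds place the optimal deterministic distortion between 2 and $7/3+o(1)$, and we conjecture that it tends to 2. Second, our deterministic guarantees are asymptotic: Theorem 3 improves on 3 only when $m>81$, and the error term of Theorem 2 decays more slowly. Some dependence on $m$ is necessary, since for $m=2$ the example in part 3 of Theorem 1 consists of Mallows votes. The exact values for small $m$ would be useful to voting platforms that handle only a few alternatives.

## References

Anshelevich, E.; Bhardwaj, O.; Elkind, E.; Postl, J.; and Skowron, P. 2018. Approximating optimal social choice under metric preferences. *Artificial Intelligence* 264:27–51.

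Cai, Z.; Frank, F.; Hastings, J.; Ramakrishnan, P.; Wang, K.; and Ye, Q. 2026. Stable voting rules on the edge of optimal metric distortion. arXiv:2609.08259.

Caragiannis, I.; Procaccia, A. D.; and Shah, N. 2013. When do noisy votes reveal the truth? In *Proc. of 14th EC*, 143–160.

Charikar, M., and Ramakrishnan, P. 2022. Metric distortion bounds for randomized social choice. In *Proc. of 33rd SODA*.

Feldman, M.; Fiat, A.; and Golomb, I. 2016. On voting and facility location. In *Proc. of 17th EC*.

Frank, M., and Wolfe, P. 1956. An algorithm for quadratic programming. *Naval Research Logistics Quarterly* 3:95–110.

Halpern, D.; Kehne, G.; Peters, D.; Procaccia, A. D.; Shah, N.; and Skowron, P. 2021. Aggregating binary judgments ranked by accuracy. In *Proc. of 35th AAAI*.

Kempe, D. 2020. Communication, distortion, and randomness in metric voting. In *Proc. of 34th AAAI*.

Kenyon-Mathieu, C., and Schudy, W. 2007. How to rank with few errors. In *Proc. of 39th STOC*, 95–103.

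Kizilkaya, F. E.; Aggarwal, A.; and Micha, E. 2026. Metric distortion of social welfare functions. arXiv:2608.21790.

Lederer, P. 2025. Proportional representation in rank aggregation. arXiv:2508.16177.

Lederer, P.; Peters, D.; and Wąs, T. 2024. The Squared Kemeny rule for averaging rankings. arXiv:2404.08474.

Mallows, C. L. 1957. Non-null ranking models. *Biometrika* 44:114–130.

Procaccia, A. D., and Rosenschein, J. S. 2006. The distortion of cardinal preferences in voting. In *Proc. of 10th CIA*.

Procaccia, A. D., and Shah, N. 2016. Optimal aggregation of uncertain preferences. In *Proc. of 30th AAAI*.

Ye, Q. 2026. Half veto, half maximal lottery, five-halves distortion. arXiv:2608.21202.
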